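# Thinning of Triangulations: Nearly Linear Time for Graphs with an Excluded Topological Minor

Claude

*Autonomous unpublished manuscript*

## Abstract

Kjærulff (1990) showed that the fill edges of any elimination ordering can be thinned to a minimal triangulation. For a connected graph with $n$ vertices, $m$ edges and $f$ fill edges, the best published time bounds known to us for this task are $O(nm)$ and $O(f(m+f))$.

We present a deterministic algorithm which takes the ordering as input and returns an ordering for the thinned triangulation. It runs in $O(n\log^4 n)$ time on every class of graphs excluding a fixed topological minor, such as planar graphs and graphs of bounded degree. This bound does not depend on the number of fill edges or on the sizes of the cliques.

On arbitrary graphs the time is $O((a+1)\,m\log^4 n)$, where $a\le\sqrt{2f}$ is the degeneracy of the graph of fill edges. Under the Strong Exponential Time Hypothesis the exponent of $a$ cannot be lowered, and nearly linear time is impossible on arbitrary graphs.

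**Key words.** graph triangulation, minimal elimination orderings, thinning, belief networks, sparse graphs.

# Chapter 1. Introduction

## 1.1 Background

Evidence propagation in belief networks and factorisation of sparse matrices both start by triangulating a graph. Usually a heuristic supplies an elimination ordering, and some of the resulting fill edges may be unnecessary. Kjærulff (1990, Theorem 5) proved that these can be removed by thinning the groups of fill edges in reverse order of creation. The result is a minimal triangulation contained in the given one, so the work of the heuristic is preserved.

Faster methods have since been found, but their worst-case bounds are at least quadratic in $n$, even for planar graphs. One obstacle is that a sparse graph may receive quadratically many fill edges. We show that a triangulation can be thinned without listing them. The running times obtained are as follows (Theorem 4 and Corollary 1).

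| Input graph | Time |
|---|---|
| planar | $O(n\log^4 n)$ |
| maximum degree $\Delta$ | $O(\Delta^2 2^{\Delta}\,n\log^4 n)$ |
| no subdivision of $K_h$ | $2^{O(h^2)}\,n\log^4 n$ |
| arbitrary | $O(\min\{k,\,1+\sqrt f\}\;m\log^4 n)$ |

Here $k$ is the size of a largest clique in the given triangulated graph. The restrictions concern the original graph only, and the ordering is arbitrary.

In Chapter 2 we review earlier methods and develop the algorithm. In Chapter 3 we bound its running time and prove a conditional lower bound.

## 1.2 Terminology

Throughout, $G=(V,E)$ is a connected graph with $n\ge2$ vertices and $m$ edges. For a vertex set $A$, let $N(A)$ be the set of vertices outside $A$ with a neighbour in $A$, and let $N[A]=A\cup N(A)$. A component $C$ of $G-S$ is a *full component* of $S$ if $N(C)=S$.

The *degeneracy* of a graph is the largest minimum degree of a subgraph. In linear time the edges can be directed so that no out-degree exceeds the degeneracy (Matula & Beck 1983). Times refer to a random access machine with words of $O(\log n)$ bits.

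A graph is *triangulated* if it has no chordless cycle of length at least 4. A set $T$ of new edges is a *triangulation* of $G$ if $(V,E\cup T)$ is triangulated. It is *minimal* if no proper subset is a triangulation. To *eliminate* a vertex is to make its neighbours pairwise adjacent and then delete it. Eliminating the vertices according to an ordering $\#$ adds a triangulation $T(G_\#)$, whose members are the *fill edges*.

The *thinning problem* is the following: given $G$ and $\#$, find an ordering $\#'$ such that $T(G_{\#'})$ is a minimal triangulation contained in $T(G_\#)$. We write
$$T=T(G_\#),\qquad H=(V,E\cup T),\qquad f=|T|.$$
Let $k$ be the size of a largest clique of $H$, and let $a$ be the degeneracy of $(V,T)$. Every vertex has fewer than $k$ later neighbours in $H$, and a graph of minimum degree $a$ has at least $a^2/2$ edges. Hence
$$a\le\min\{k-1,\sqrt{2f}\}.$$

Nothing is lost by working with orderings. The fill edges of an ordering can be listed in time linear in the size of the triangulated graph. Within the same time one can find an ordering whose fill edges lie in a given triangulation (Rose, Tarjan & Lueker 1976).

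A *hypergraph* $\mathcal P$ is a finite family of non-empty sets, called hyperedges, with repetitions allowed. Its vertex set $V(\mathcal P)$ is their union and its *size* is the sum of their cardinalities. Two distinct vertices are adjacent if some hyperedge contains both. Paths, components, neighbourhoods and completeness refer to this adjacency. All our hypergraphs are connected, and $G$ is regarded as a hypergraph of size $2m$.

The *incidence graph* $I(\mathcal P)$ is the bipartite graph joining each hyperedge to its vertices. Vertices are *twins* if they belong to the same hyperedges. To *reduce* a hypergraph is to keep one vertex from each class of twins.

# Chapter 2. Thinning Without the Fill Edges

## 2.1 Well-known Methods and Results

Blair, Heggernes & Telle (2001) solved the thinning problem in $O(f(m+f))$ time, and Dahlhaus (1997) solved it in $O(nm)$ time. The latter bound is also attained by Berry et al. (2006). Peyton (2001) and Heggernes & Peyton (2008) gave methods that are fast in practice but do not improve the worst case.

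More is known when any minimal triangulation is acceptable. Dahlhaus (1998, 2002) obtained linear time for planar graphs and almost linear time for bounded degree. Heggernes, Telle & Villanger (2005) obtained matrix multiplication time, up to a logarithmic factor, for all graphs. These results do not require the output to lie inside a given triangulation. The partition procedure of the last paper is nevertheless one of our tools (Lemma 6).

We use two classical facts.

**Theorem 1 (Rose et al. (1976))** *Two vertices are adjacent in $H$ if and only if $G$ has a path between them all of whose internal vertices precede both ends.*

**Theorem 2 (Dirac (1961))** *In a triangulated graph, a set with two full components is complete.*

Let $D_v$ be the component containing $v$ in the subgraph of $G$ induced by $v$ and the earlier vertices. By Theorem 1, the later neighbours of $v$ in $H$ are exactly $N(D_v)$. In particular, $\{v\}\cup N(D_v)$ is complete in $H$.

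The *elimination tree* $F$ has node set $V$, and the parent of $v$ is the earliest vertex of $N(D_v)$. The subtree rooted at $v$ has node set $D_v$, and $F$ can be computed in $O(m\log n)$ time (Liu 1990).

## 2.2 Representing Triangulations by Layouts

A junction tree may be much larger than $G$. We therefore store only the tree and the place of each original edge in it, as is done in a branch decomposition.

A *layout* $L$ of $\mathcal P$ is a tree in which each hyperedge is assigned to a node, its *home*. For a vertex $v$, let $L_v$ be the smallest subtree containing the homes of all hyperedges that contain $v$. The *bag* of a node $t$ is $B_t=\{v: t\in L_v\}$.

Let $H(L)$ be the graph in which two vertices are adjacent when they share a bag. It contains all adjacencies of $\mathcal P$. Being an intersection graph of subtrees, it is triangulated (Gavril 1974).

A tree edge $st$ divides the hyperedges into two sides. Its *separator* $S_{st}=B_s\cap B_t$ consists of the vertices occurring on both sides. Every other vertex belongs to one side, and no edge of $H(L)$ joins vertices of opposite sides.

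**Definition 1** A layout is *proper* if every separator $S_{st}$ has a full component in $\mathcal P$ on each side of $st$. The *piece* of a proper layout at $t$ is the hypergraph consisting of the hyperedges with home $t$ and the separators of the tree edges at $t$. A proper layout is *finished* if all its pieces are complete.

The piece at $t$ has vertex set $B_t$. In a proper layout every leaf is a home. A node of degree 2 which is not a home can be bypassed without changing $H(L)$, properness or the other pieces. We always do so, and then there are at most twice as many nodes as hyperedges.

Twins have the same subtree in every layout. Hence a layout of the reduced hypergraph is also a layout of the original, and it is proper or finished for both or for neither.

We need one more construction. Let $\emptyset\ne X\subseteq V(\mathcal P)$, let $C_1,\dots,C_p$ be the components left when $X$ is deleted, and put $S_i=N(C_i)$. Each hyperedge either lies in $X$ or meets exactly one $C_i$. The *torso* $\mathcal P^X$ consists of the hyperedges lying in $X$, together with $S_1,\dots,S_p$. Its vertex set is $X$, and its size is at most that of $\mathcal P$.

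**Lemma 1** *Let $\mathcal Q$ be the torso $\mathcal P^X$, or a piece with vertex set $X$ of a proper layout of $\mathcal P$. Two vertices of $X$ are adjacent in $\mathcal Q$ if and only if $\mathcal P$ has a path between them with no internal vertex in $X$. Consequently $\mathcal Q$ is connected, and every full component in $\mathcal Q$ of a set $S\subseteq X$ is contained in a full component of $S$ in $\mathcal P$.*

**Proof:** For the torso, the first assertion follows from the definition. Consider the piece at $t$ and a path as described, and choose a hyperedge for each edge of the path. If the path is a single edge whose hyperedge has home $t$, its ends are adjacent in the piece. Otherwise all the chosen hyperedges have their homes in one component of $L-t$, since the subtrees of the internal vertices avoid $t$. If $ts$ leads to that component, both ends of the path lie in $S_{st}$.

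Conversely, two vertices of $S_{st}$ are joined through the full component on the side of $s$, which is disjoint from $B_t$.

Connectedness follows by shortening paths of $\mathcal P$. The last assertion follows by replacing edges of $\mathcal Q$ with such paths, whose interiors avoid $S$. □

Let $L$ be proper, and let $L'$ be a layout of its piece at $t$. To *substitute* $L'$ for $t$ is to replace $t$ by the tree $L'$. Hyperedges at $t$ move to their homes in $L'$, and each tree edge $st$ is attached to the home of $S_{st}$.

**Lemma 2** *If $L$ and $L'$ are proper, so is the result of the substitution. Its pieces are those of $L'$ and those of $L$ at nodes other than $t$.*

**Proof:** An old tree edge divides the hyperedges as before, so its separator and sides are unchanged. A vertex outside $B_t$ occurs in only one component of $L-t$, so it lies in no new separator. A vertex of $B_t$ occurs beyond $ts$ exactly when it lies in $S_{st}$. Hence each edge of $L'$ keeps its separator, and the vertices of $B_t$ keep their sides. By Lemma 1, the two full components in the piece extend to full components in $\mathcal P$. □

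**Lemma 3** *If $L$ is a finished layout of $G$, the edges of $H(L)$ outside $E$ form a minimal triangulation.*

**Proof:** Let $H'$ be triangulated with $G\subseteq H'\subseteq H(L)$. The two full components of a separator $S_{st}$ lie on opposite sides, and hence in different full components of $S_{st}$ in $H'$. By Theorem 2, $S_{st}$ is complete in $H'$.

Every edge of $H(L)$ lies in a bag. Since the pieces are complete, it is an edge of $G$ or lies in a separator. Thus $H'=H(L)$. □

The pieces may have quadratic total size. The next lemma shows that nearly all of this is due to twins.

**Lemma 4** *For a proper layout of a hypergraph of size $\ell\ge2$, the reduced pieces have total size $O(\ell\log\ell)$ and can be computed in $O(\ell\log\ell)$ time.*

**Proof:** Root the tree. Following Sleator & Tarjan (1983), give each inner node one *heavy* edge, leading to a child with the most descendants, and call the other edges *light*. The heavy edges form disjoint paths. A path to the root contains $O(\log\ell)$ light edges.

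Call a node $t$ *special* for $v$ if it is the home of a hyperedge containing $v$, or an end of a light edge of $L_v$. Suppose $t\in L_v$ is not special. Then $L_v$ has at least two edges at $t$, all heavy. So in the piece at $t$, the vertex $v$ belongs exactly to the separators of the two heavy edges at $t$. All such vertices are twins, and we need only one of them.

If $v$ lies in $j$ hyperedges, then $L_v$ is the union of the $j$ paths from their homes to the lowest common ancestor of those homes. By jumping along heavy paths we find this ancestor and list the light edges of $L_v$ in $O(j\log\ell)$ time. This gives $O(\ell\log\ell)$ records of special nodes in all.

Radix sort the records by vertex, heavy path and depth. The intersection of $L_v$ with a heavy path is an interval with special ends. The sorted records therefore give all hyperedges containing $v$ in the pieces at its special nodes. They also give the intervals of non-special nodes in between.

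Scan each heavy path downwards, remembering among the intervals already begun the one that ends lowest. This finds, for each node, one vertex of its bag for which it is not special, if there is any. Finally remove the remaining twins in each piece by radix sorting the lists of hyperedges of its vertices. All these steps are linear in the number of records and nodes. □

## 2.3 Minimal Triangulations by Repeated Splitting

Our plan is to choose a set $X$ that is complete in $H$ and to triangulate its torso freely, since every edge added inside $X$ is permitted. The difficulty is that the torso makes each $S_i$ complete, and this may be unnecessary. The next lemma shows that only a set $S_i$ filling an entire bag needs to be reconsidered. Its argument for a single bag is familiar from the theory of potential maximal cliques (Bouchitté & Todinca 2001).

Let $L$ be a finished layout of $\mathcal P^X$, and let $t_i$ be the home of $S_i$. At each node $t$, if there are indices $i$ with $t_i=t$ and $S_i=B_t$, choose one of them and call it *absorbed*. Define a layout $L^+$ of $\mathcal P$ as follows.

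- Hyperedges of $\mathcal P$ lying in $X$ keep their homes.
- If $i$ is absorbed, the hyperedges meeting $C_i$ get the home $t_i$.
- Otherwise they are placed at a new leaf attached to $t_i$.

**Lemma 5** *The layout $L^+$ is proper. For each $i$ it has a piece $\mathcal P_i$ with vertex set $N[C_i]$, consisting of the hyperedges meeting $C_i$ and some subsets of $S_i$. Every other piece is complete and has its vertices in $X$.*

**Proof:** The hyperedges meeting $C_i$ stay together, and their union meets $X$ in $S_i$. Hence the old tree edges keep their separators. By Lemma 1, these still have full components on both sides.

Let $i$ be an index which is not absorbed, and put $t=t_i$. We claim that $S_i$ has a full component in $\mathcal P$ other than $C_i$. If $S_i=B_t$, take $C_j$ for the index $j$ absorbed at $t$. Otherwise, since the piece of $L$ at $t$ is complete, $B_t\setminus S_i$ is a full component of $S_i$ in that piece. Applying Lemma 1 twice gives a full component in $\mathcal P$. It meets $X$, so it differs from $C_i$.

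By the claim, every vertex of $S_i$ occurs in a hyperedge not meeting $C_i$. The separator at the new leaf is therefore $S_i$, and the side of the leaf is $C_i$. The second full component lies on the other side. Thus $L^+$ is proper.

The piece at this leaf consists of $S_i$ and the hyperedges meeting $C_i$. At an old node without an absorbed index, the piece is unchanged. At a node where $i$ is absorbed, $S_i$ is replaced by the hyperedges meeting $C_i$, and all other hyperedges there lie in the old bag $S_i$. □

The conditions $S_i=B_t$ can be read off the reduced pieces of $L$. Given these, $L^+$ is built in linear time.

To find a finished layout we use an auxiliary data structure. The vertices of a hypergraph carry values which may be changed. A *query* at $v$ returns the sum of the values outside $N[v]$.

In the rest of this chapter, $\kappa\ge1$ is a number with the following property. For each hypergraph on which we use the structure, of size $\ell$ say, any sequence of $O(\ell)$ changes and $O(1)$ queries per vertex takes $O(\kappa\ell)$ time, including initialisation. Bounds on $\kappa$ are proved in Section 3.1.

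The partition in the next lemma, including its constants, is due to Heggernes, Telle & Villanger (2005). We give a proof because we must carry it out without listing the adjacencies.

**Lemma 6** *Let $\mathcal P$ have size $\ell$ and $M\ge1$ non-adjacent pairs. In $O(\kappa\ell)$ time one can find a proper layout in which each piece has at most $4M/5$ non-adjacent pairs.*

**Proof:** Let $\mu(v)$ be the number of vertices outside $N[v]$. These numbers are found by queries with all values equal to 1. For a vertex set $A$ put
$$\varphi(A)=\sum_{v\notin N[A]}\mu(v),$$
and call $A$ *small* if $\varphi(A)\ge 2M/5$.

We examine every vertex once, and either accept it or put it in a set $X$. Choose an unexamined vertex $u$. If $\{u\}$ is not small, put $u$ in $X$. Otherwise start a set $C=\{u\}$. As long as $N(C)$ contains an unexamined vertex $v$, add $v$ to $C$ if $C\cup\{v\}$ is small, and put $v$ in $X$ otherwise. When $C$ can grow no further, choose a new $u$.

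The sets grown are the components $C_1,\dots,C_p$ left by deleting $X$, and they are small. The whole vertex set is not small, so $X\ne\emptyset$. Each $x\in X$ lies in a connected set $K_x$ which is not small. This set is either $\{x\}$, or $C_i\cup\{x\}$ where $x$ was rejected during the growth of $C_i$.

During the growth of $C$ we keep the value 0 on $N[C]$ and the value $\mu$ elsewhere. A query at $v$ then returns $\varphi(C\cup\{v\})$. A hyperedge is scanned when it first meets $C$, and the values are restored when the growth ends. Each hyperedge meets at most one $C_i$, so there are $O(\ell)$ changes.

Next, queries on $\mathcal P^X$ tell us whether this torso is complete. If it is not, they identify a vertex with a non-neighbour, and one scan finds a non-adjacent pair.

*Case I. The torso is complete.* Its one-node layout is finished, and we apply Lemma 5. Since $C_i$ is small, at least $\varphi(C_i)/2\ge M/5$ non-adjacent pairs have an end outside $N[C_i]$. Pieces inherit adjacencies by Lemma 1, so $\mathcal P_i$ has at most $4M/5$ non-adjacent pairs. The other pieces have none.

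*Case II. Some $x,y$ are non-adjacent in the torso.* No $C_i$ is adjacent to both, so $K_x$ and $K_y$ are disjoint and non-adjacent. Let $U$ be the component containing $K_y$ after $N[K_x]$ is deleted, and let $S=N(U)$. Then $S\subseteq N(K_x)$, so both $U$ and the component containing $K_x$ are full components of $S$.

Place the hyperedges meeting $U$ at one node and all others at a second node. This is a proper layout with separator $S$. Every vertex outside $S$ lies either in $U$, and so outside $N[K_x]$, or outside $N[U]$, and so outside $N[K_y]$. The set $S$ is complete in both pieces. Hence each piece has at most $\varphi(K_x)+\varphi(K_y)<4M/5$ non-adjacent pairs. □

This gives the following procedure.

> **FINISH**($\mathcal P$)
>
> 1. Start with the one-node layout.
> 2. Compute the reduced pieces. If all are complete, return the layout.
> 3. For each incomplete reduced piece, substitute the layout given by Lemma 6. Go to step 2.

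By Lemma 2 the layout remains proper. Twins in a piece remain twins in all pieces made from it. So each round multiplies the largest number of non-adjacent pairs in a reduced piece by at most $4/5$, and there are $O(\log\ell)$ rounds. By Lemmas 4 and 6, FINISH returns a finished layout in $O(\kappa\ell\log^2(2\ell))$ time.

## 2.4 Staying Inside the Given Triangulation

It remains to choose the sets $X$ so that they are complete in $H$ and few rounds are needed. For this we divide the elimination tree into *regions*. The tree $F$ is a region. In each region $R$ we fix a *centre* $c$ such that every component of $R-c$ has at most $|R|/2$ nodes, and these components are again regions.

In $O(n\log n)$ time we record the region of each node at each depth of this division. We also record the neighbour of $c$ in each component of $R-c$.

A *guide* for a piece is a layout of it, not necessarily proper, whose tree is a region and whose bags are complete in $H$. It is stored as the name of the region and one home per hyperedge.

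A guide for $G$ on $F$ is obtained by placing each edge at its earlier end. Indeed, the homes of the edges at $v$ are then $v$ itself or descendants of $v$ adjacent to $v$. So if the subtree of $v$ contains a node $u\ne v$, then $v\in N(D_u)$. The bag of $u$ thus lies in $\{u\}\cup N(D_u)$, which is complete in $H$.

The algorithm maintains a proper layout $L$ of $G$. Each node is *open* or *closed*, and the piece at each open node has a guide.

> **THIN**($G,\#$)
>
> 1. Let $L$ have one open node, with the guide just described.
> 2. While there are open nodes, compute the reduced pieces of $L$ and treat each currently open node $t$ as follows. Let $\mathcal P$ be its reduced piece, $R$ its region, $c$ the centre of $R$, and $X\subseteq V(\mathcal P)$ the bag of $c$ in the guide.
>     - If $X=\emptyset$, replace $R$ by the component of $R-c$ containing the homes.
>     - Otherwise let $L'=$ FINISH($\mathcal P^X$) and substitute $(L')^+$ for $t$. The nodes of the pieces $\mathcal P_i$ are open, with the guides constructed below. The other new nodes are closed.
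> 3. Root $L$, and return the vertices in order of decreasing depth of the top node of $L_v$.

**Theorem 3** *THIN solves the thinning problem in $O(\kappa\,m\log^4 n)$ time.*

**Proof:** By Lemmas 2 and 5, $L$ remains proper. If $X=\emptyset$, then $c$ is not a home, and connectedness puts all homes in one component of $R-c$. So the first alternative in step 2 is well defined.

Suppose $X\ne\emptyset$. In the guide, the subtrees of the vertices of $C_i$ avoid $c$. As $C_i$ is connected, they lie in one component $R_i$ of $R-c$. So do the homes of all hyperedges meeting $C_i$. Let $c_i$ be the neighbour of $c$ in $R_i$. The subtree of each vertex of $S_i$ contains $c$ and meets $R_i$, so it contains $c_i$.

Define a layout of $\mathcal P_i$ on $R_i$ by keeping the homes of the hyperedges meeting $C_i$ and placing all others at $c_i$. By Lemma 5 the latter are subsets of $S_i$. Hence the new subtree of each vertex lies in its old subtree. The same holds for the twins removed by reduction, so this layout is a guide.

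The pieces at closed nodes are complete. Their vertices lie in $X$ or are twins of vertices of $X$, and so belong to one bag of the guide. Their bags are therefore complete in $H$.

The size of a region is at least halved in each round. If the region is a single node, then $X=V(\mathcal P)$ and all new nodes are closed. After at most $1+\log_2 n$ rounds, $L$ is thus finished and $H(L)\subseteq H$. By Lemma 3, it represents a minimal triangulation.

In the ordering of step 3, every later neighbour of $v$ in $H(L)$ lies in the bag of the top node of $L_v$. These neighbours are pairwise adjacent, so eliminating $G$ in this order adds only edges of $H(L)$. By minimality it adds all the edges of $H(L)$ outside $E$.

For the running time, Lemma 4 gives the reduced pieces of a round in $O(m\log n)$ time and total size. A vertex is in $X$ exactly when one of its hyperedges has home $c$, or two of them have homes in different components of $R-c$. So $X$, the torso and the new guides are found in time linear in the size of the reduced piece. The calls of FINISH take $O(\kappa\,m\log^3 n)$ time per round. Steps 1 and 3 take $O(m\log n)$ time, the top nodes being found as in Lemma 4. □

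# Chapter 3. The Cost of Thinning

## 3.1 Summing over Non-neighbours

Call a hypergraph *derived* if it arises from $G$ by repeatedly taking torsos, taking pieces of proper layouts, and reducing. THIN makes queries only on derived hypergraphs whose vertex sets are complete in $H$. Let $d=d(G)$ be the largest degeneracy of the incidence graph of a derived hypergraph.

We give two implementations of the queries. The first uses the technique of Chiba & Nishizeki (1985) for scanning sparse graphs. The second combines an orientation with inclusion and exclusion, as Demaine et al. (2019) do for counting neighbourhoods.

**Lemma 7** *In THIN one may take $\kappa=a+1$, after $O(m+f)$ preprocessing. One may also take $\kappa=d\,2^d$, without preprocessing and without knowing $d$.*

**Proof:** Let $\mathcal P$, of size $\ell$, be a hypergraph on which queries are made.

For the first bound, list $T$ once and direct its edges with out-degrees at most $a$. By Lemma 1, vertices of $\mathcal P$ that are adjacent in $G$ are adjacent in $\mathcal P$. Since $V(\mathcal P)$ is complete in $H$, every non-adjacent pair of $\mathcal P$ belongs to $T$.

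Collect the at most $a\ell$ edges of $T$ inside $V(\mathcal P)$ by scanning outgoing edges. For each hyperedge, mark its vertices, scan their outgoing edges, and discard those with both ends marked. This takes $O((a+1)\ell)$ time and leaves exactly the non-adjacent pairs. A query scans the non-neighbours of its vertex, so all queries together take $O((a+1)\ell)$ time.

For the second bound, direct $I(\mathcal P)$ with out-degrees at most $d$. Let $A(v)$ be the set of hyperedges to which $v$ points. For each non-empty set $Q$ contained in some $A(v)$, keep the sum $\sigma(Q)$ of the values of all vertices $u$ with $Q\subseteq A(u)$. Radix sorting sets up these counters, with pointers from the vertices, in $O(d2^d\ell)$ time. A change of value affects fewer than $2^d$ counters.

The total value of the vertices $u$ with $A(u)\cap A(v)\ne\emptyset$ is
$$\sum_{\emptyset\ne Q\subseteq A(v)}(-1)^{|Q|+1}\sigma(Q).$$
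If $u,v$ are adjacent and $A(u)\cap A(v)=\emptyset$, then a hyperedge containing both points to one of them. A hyperedge $e$ gives at most $d|e|$ candidates for such pairs. We list the candidates, test them and remove repetitions in $O(d^2\ell)$ time.

The total value of $N[v]$ is the displayed sum, plus the values of the listed partners of $v$, plus the value of $v$ if $A(v)=\emptyset$. Subtracting it from the sum of all values answers the query. Each list is scanned $O(1)$ times, which gives the bound. □

**Lemma 8** *If $G$ has maximum degree $\Delta$, then $d\le\Delta$. If $G$ is planar, then $d\le3$. If $G$ contains no subdivision of $K_h$, then $d<20h^2$ and $m<10h^2n$.*

**Proof:** We first show that every derived hypergraph $\mathcal P$ has the following property. There are pairwise disjoint connected vertex sets $J_e$ of $I(G)-V(\mathcal P)$, one for each hyperedge $e$, such that every vertex of $e$ has a neighbour in $J_e$.

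For $G$ take $J_e=\{e\}$. Reduction preserves the property. In a torso or a piece, each new hyperedge has the form $S=N(C)$, where $C$ is a deleted component or a full component beyond the corresponding tree edge. Put
$$J_S=C\cup\bigcup_{e\cap C\ne\emptyset}J_e .$$
This set is connected and adjacent to every vertex of $S$. Different new hyperedges use disjoint sets $C$ and disjoint families of old hyperedges, none of which is retained. So the property is preserved.

It follows that a vertex lies in at most $\Delta$ hyperedges, which gives $d\le\Delta$. It also follows that $I(\mathcal P)$ is a minor of $I(G)$, which is a subdivision of $G$. If $G$ is planar, then $I(\mathcal P)$ is planar and bipartite, and so has degeneracy at most 3.

For the last assertion we use a standard argument based on two theorems. A graph of average degree at least $4r$ has an $r$-connected subgraph (Mader 1972). In a $10q$-connected graph, any $q$ disjoint pairs of vertices can be joined by disjoint paths (Thomas & Wollan 2005).

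Suppose $I(\mathcal P)$ has degeneracy at least $20h^2$. Then it has a $5h^2$-connected subgraph. In this subgraph choose $h$ vertices of $V(\mathcal P)$ and $h-1$ neighbours of each, all distinct. Deleting the $h$ vertices leaves a $10\binom h2$-connected graph. We can therefore link the chosen neighbours in pairs to obtain a subdivision of $K_h$ whose branch vertices lie in $V(\mathcal P)$.

Replace each hyperedge $e$ on a path of this subdivision by a path through $J_e$. This gives a subdivision of $K_h$ in $I(G)$ with branch vertices in $V$, and hence one in $G$, a contradiction. The same linking argument applied to $G$ itself shows that its average degree is less than $20h^2$. □

## 3.2 Evaluating the Algorithm

We can now state the main result.

**Theorem 4** *For every connected graph and every elimination ordering, the thinning problem can be solved deterministically in time*
$$O\big(\min\{a+1,\ d\,2^d\}\; m\log^4 n\big).$$

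**Proof:** Run THIN with both implementations of Lemma 7, alternating their steps, and stop when one run ends. Since $f\le an$, the preprocessing of the first run takes $O((a+1)m)$ time. The bound follows from Theorem 3. □

**Corollary 1** *The four bounds of Section 1.1 hold. In particular, the thinning problem is solvable in $O(n\log^4 n)$ time on every class of graphs excluding a fixed topological minor.*

**Proof:** Apply Lemma 8 and the inequality $a\le\min\{k-1,\sqrt{2f}\}$. A graph excluding an $h$-vertex graph as a topological minor contains no subdivision of $K_h$. □

It is natural to ask whether the factor $a$, or the exponential dependence on the degree, can be avoided. The *orthogonal vectors problem* asks whether two lists of $r$ vectors in $\{0,1\}^q$ contain a pair, one vector from each list, with no common 1.

The Strong Exponential Time Hypothesis implies that there is no $\varepsilon>0$ for which this problem, with $q=c\log r$, can be solved in $O(r^{2-\varepsilon})$ time for every constant $c$ (Williams 2005, using the sparsification lemma of Impagliazzo, Paturi & Zane 2001). Cummings, Fahrbach & Fatehpuria (2021) used a reduction related to the one below for minimum degree orderings.

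**Theorem 5** *Under the Strong Exponential Time Hypothesis there is no $\varepsilon>0$ for which the thinning problem can be solved in $2^{o(\Delta)}n^{2-\varepsilon}$ time, even when $m\le2n$.*

**Proof:** Let $Y$ have one vertex for each entry of the two lists. Consider the following subsets of $Y$: each of the two lists, and for each coordinate the vectors having a 1 there, if there are any. For each such set $S$ add two new paths on $|S|$ vertices, and join each path to $S$ by a perfect matching.

The resulting graph $G$ has $n=O(rq)$, $m\le2n$ and $\Delta\le2q+2$. If it is disconnected, the two lists share no coordinate and an orthogonal pair exists. Otherwise order all path vertices before $Y$ and solve the thinning problem. Let $H'$ be the triangulated graph of the returned ordering. We claim that $Y$ is complete in $H'$ exactly when there is no orthogonal pair.

By Theorem 1, a vertex on a path for $S$ has all its neighbours in $H$ on that path or in $S$. The two paths are thus full components of $S$ in $H'$, and $S$ is complete by Theorem 2. If there is no orthogonal pair, these sets cover all pairs of $Y$, so $Y$ is complete.

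Suppose instead that $x,y$ is an orthogonal pair and $Y$ is complete in $H'$. No set $S$ contains both $x$ and $y$, so their common neighbours lie in $Y$ and are pairwise adjacent. A fill edge with this property can be deleted, leaving the graph triangulated (Kjærulff 1990, Corollary 4). This contradicts minimality and proves the claim.

Let $v$ be the first vertex of $Y$ in the returned ordering, and compute $D_v$ for that ordering. Then $Y$ is complete in $H'$ exactly when $Y\setminus\{v\}\subseteq N(D_v)$. This is tested in linear time. For $q=c\log r$, the supposed algorithm would therefore solve the orthogonal vectors problem in $r^{2-\varepsilon+o(1)}$ time, for every $c$. □

Since $a<k\le n$ and $f\le n^2$, the same hypothesis excludes the bounds $O(mk^{1-\varepsilon})$, $O(m(a+1)^{1-\varepsilon})$ and $O(m(f+1)^{1/2-\varepsilon})$, even with additional logarithmic factors.

# Chapter 4. Conclusion

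For graphs excluding a fixed topological minor, any elimination ordering can be turned into a minimal one in nearly linear time, without introducing a new fill edge. The time may be far smaller than the number of fill edges removed. By Theorem 5, this cannot be extended to all sparse graphs unless the Strong Exponential Time Hypothesis fails.

For arbitrary graphs our bound is never worse than $O(nm)$ or $O(f(m+f))$ by more than a factor $O(\log^4 n)$. It is polynomially better than both when $f\ge n^{\varepsilon}$ and $k\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

As with recursive thinning, the triangulation obtained is minimal but need not have minimum fill or minimum total state space. The algorithm has not been implemented, and we have not tried to minimise the power of the logarithm.
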